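# RANDOM HALF CUBES: A SHORT PROOF OF TALAGRAND'S BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Talagrand proved that, for small $\alpha>0$ and large $N$, the intersection of $\alpha N$ independent random half cubes of $\{-1,1\}^N$ has measure less than $2^{-\alpha N}\exp(-\alpha^2N/L)$, except with probability $\exp(-\alpha^2N/L)$. We deduce this, for every fixed $0<\alpha\le1$ and with $L=800$, from the Cauchy–Schwarz inequality and two exponential moments. We also give a short proof of his lower bound on this measure, for $\alpha\le 1/1200$. Both proofs are elementary and self-contained.

## 1. Introduction.

Let $\lambda_N$ be the uniform probability on $Q_N=\{-1,1\}^N$. The *half cube* with center $\xi\in Q_N$ is
$$H(\xi)=\{\sigma\in Q_N;\ \xi\cdot\sigma\ge0\}.$$
All half cubes have the same measure $a_N\ge1/2$, and $a_N\to1/2$. Throughout, $\xi,\xi^1,\xi^2,\dots$ are independent uniform points of $Q_N$, and
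$$H_M=\bigcap_{k\le M}H(\xi^k).$$
This is the solution set of the Ising perceptron with $M$ patterns. We write $H_{\alpha N}$ for $H_{\lfloor\alpha N\rfloor}$, and $P(N,\alpha)=P(H_{\alpha N}\ne\emptyset)$.

A nonempty set has measure at least $2^{-N}$, while $E\lambda_N(H_M)=a_N^M$. Hence $P(N,\alpha)\to0$ for $\alpha>1$. To go below $1$, one has to show that $\lambda_N(H_M)$ is usually exponentially smaller than its mean. The first such result is due to Kim and Roche.

**Theorem A** [K-R]. *As $N\to\infty$, $P(N,\alpha)$ tends to $0$ if $\alpha>0.9963$, and to $1$ if $\alpha<0.005$.*

Talagrand then found a shorter approach, which controls the measure of the intersection and gives exponential rates.

**Theorem B** [T, Theorems 1.1 and 1.3]. *There are $\alpha_0,\theta,L>0$ such that, for $0<\alpha\le\alpha_0$ and $N$ large,*
$$P\Big(\lambda_N(H_{\alpha N})\ge2^{-\alpha N}e^{-\alpha^2N/L}\Big)\le e^{-\alpha^2N/L},\tag{1.1}$$
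$$P\big(\lambda_N(H_{\alpha N})\ge\theta^{\alpha N}\big)\ge1-e^{-\alpha N/L}.\tag{1.2}$$

Later work has pursued sharp constants, with much heavier tools. Krauth and Mézard [K-M] predicted that $H_{\alpha N}$ becomes empty near $\alpha=0.833$. For Gaussian patterns this was proved in [D-S] and [H], subject to numerical conditions, for which [S] gives a computer-assisted verification. See [B-N-S-X] for the free energy at small $\alpha$, and [X], [N-S] for sharp thresholds and universality. The note [A-T] derives the upper bound $0.847$ briefly, but it uses the rotational invariance of Gaussian patterns and the Shcherbina–Tirozzi solution of the spherical model. The simplest complete proof of Theorem B that we know of in the literature is still the original one.

Our aim is to give a simpler proof, above all of (1.1). It yields the following explicit statements.

**Theorem 1.1.** *Let $0<\alpha\le1$. For $N$ large enough,*
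$$P\Big(\lambda_N(H_{\alpha N})\ge2^{-\alpha N}\exp\Big(-\frac{\alpha^2N}{800}\Big)\Big)\le\exp\Big(-\frac{\alpha^2N}{800}\Big).$$

**Corollary 1.2.** *For $N$ large enough, $P(N,0.995)\le\exp(-10^{-4}N)$.*

Since $P(N,\alpha)$ is nonincreasing in $\alpha$, this contains both [T, Corollary 1.2] and the first assertion of Theorem A.

**Theorem 1.3.** *Let $0<\alpha\le1/1200$. For every $N$,*
$$P\big(\lambda_N(H_{\alpha N})>2^{-54\alpha N}\big)\ge1-2^{-\alpha N}.$$

The constants are chosen for ease of checking. In particular, the range of $\alpha$ in Theorem 1.3 is smaller than the one in Theorem A.

The proof of (1.1) in [T] adds the half cubes one at a time and bounds from below the variance of each step. This requires replicas, a two-dimensional normal approximation, a study of the barycenter of $H_M$, a bound on the norm of a random matrix and a dyadic decomposition. We need none of these, because we never examine the shape of $H_M$. The proof of (1.2) in [T] relies on Sudakov minoration and on concentration for Bernoulli processes, which we replace by a short induction on $N$. Informally, the two arguments rest on the following facts.

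**Principle A.** There is a single weight $W>0$ whose mean is not too large, and such that, for every $\sigma$, the mean of $1/W$ given $\sigma\in H_M$ is very small.

**Principle B.** If $A$ is large, the average of $e^{s\xi\cdot\sigma}$ over $\sigma\in A$ is rarely small. Points outside $H(\xi)$ contribute at most $1$ to this average, so $A\cap H(\xi)$ is rarely very small.

Several ingredients have known sources. Bounding a fractional moment by a change of measure is a standard method for pinning and polymer models [D-G-L-T], and weights built from quadratic forms in the disorder appear in [G-L-T] and [L]. The fact that conditioning on $\sigma\in H_M$ can be detected from $\sum_k\xi^k$ is noted in [G-L, Section 1.2], and the same bias underlies [T, Lemma 3.2]. Lemma 4.2 below is a case of Borell's reverse hypercontractive inequality [B], [M-O-R-S-S], of which we include a proof. Correlation inequalities were linked to the spread of $\xi\cdot\sigma$ over large sets in [C-R]. Finally, the statement of Theorem 4.1, up to constants, and the iteration of negative moments in Section 5 are Talagrand's.

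Section 2 establishes Principle A, from which Section 3 derives Theorem 1.1 and Corollary 1.2. Sections 4 and 5 do the same for Principle B and Theorem 1.3, and can be read separately. We write $|v|$ for the Euclidean norm, and often use
$$E\exp(v\cdot\xi)=\prod_{i\le N}\cosh v_i\le\exp(|v|^2/2),\qquad v\in\mathbb R^N.\tag{1.3}$$

## 2. Conditioning on one point of the intersection.

Fix $\sigma\in Q_N$. Given $\sigma\in H(\xi)$, the point $\xi$ is uniform on $H(\sigma)$. Let $\zeta$ be uniform on $H(\sigma)$, and let $b=E\zeta$.

**Lemma 2.1.** *For all $v\in\mathbb R^N$,*
$$E\exp(v\cdot\zeta)\le\exp(v\cdot b+4|v|^2).\tag{2.1}$$
*Moreover, there is an absolute constant $N_0$ such that $|b|^2\ge5/8$ for $N\ge N_0$.*

**Proof.** Let $\zeta'$ be an independent copy of $\zeta$. By Jensen's inequality and symmetry,
$$E\exp\big(v\cdot(\zeta-b)\big)\le E\exp\big(v\cdot(\zeta-\zeta')\big)=E\cosh\big(v\cdot(\zeta-\zeta')\big).$$
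The law of $(\zeta,\zeta')$ has density at most $4$ with respect to $\lambda_N\otimes\lambda_N$, and $\cosh-1\ge0$. By (1.3), the last expectation is therefore at most
$$1+4\big(E\cosh(v\cdot(\xi^1-\xi^2))-1\big)\le1+4\big(e^{|v|^2}-1\big)\le e^{4|v|^2}.$$
This proves (2.1). Next,
$$|b|\ge\frac{b\cdot\sigma}{\sqrt N}=\frac1{2a_N}\,E\frac{|\xi\cdot\sigma|}{\sqrt N}.$$
The right-hand side does not depend on $\sigma$. It tends to $\sqrt{2/\pi}$ by the central limit theorem, since $\xi\cdot\sigma/\sqrt N$ has second moment $1$. Finally, $2/\pi>5/8$. ∎

Consider an integer $1\le m\le N/2$, and set
$$S=\sum_{k\le m}\xi^k,\qquad T=\sum_{m<k\le2m}\xi^k,\qquad t=\frac1{20N},$$
$$W=\exp\big(t\,S\cdot T+4mt^2|S|^2\big).\tag{2.2}$$
We denote by $E_\sigma$ the expectation given $\sigma\in H_{2m}$. Under this conditioning, $\xi^1,\dots,\xi^{2m}$ are independent copies of $\zeta$.

**Comment.** The conditioning gives $S$ and $T$ the same mean $mb$. It thus increases $S\cdot T$, whatever $\sigma$ may be. The second term in (2.2) is there to cancel the quadratic term in (2.1).

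Here is the precise form of Principle A.

**Proposition 2.2.** *If $N\ge N_0$ and $1\le m\le N/2$, then for every $\sigma\in Q_N$,*
$$E_\sigma W^{-1}\le\exp\Big(-\frac{9m^2}{320N}\Big),\qquad EW\le\exp\Big(\frac{4m^2}{320N}\Big).$$

**Proof.** Fix $S$ and apply (2.1) with $v=-tS$ to each of the $m$ terms of $T$. Then apply (2.1) with $v=-tmb$ to each of the $m$ terms of $S$. This gives
$$E_\sigma W^{-1}\le E_\sigma\exp(-tm\,b\cdot S)\le\exp\big(-tm^2|b|^2(1-4tm)\big).$$
The first bound follows, since $|b|^2\ge5/8$ and $4tm\le1/10$.

For the second bound, let $g$ be a standard Gaussian vector in $\mathbb R^N$, independent of $S$. Applying (1.3) first to the terms of $T$ and then to those of $S$, we get
$$EW\le E\exp\Big(\frac92mt^2|S|^2\Big)=E\exp\big(3t\sqrt m\,g\cdot S\big)\le E\exp\Big(\frac92t^2m^2|g|^2\Big)=(1-9t^2m^2)^{-N/2}.$$
Here $x=9t^2m^2\le1/10$, so that $-\log(1-x)\le x/(1-x)\le10t^2m^2$. Thus $EW\le\exp(5Nt^2m^2)=\exp(m^2/(80N))$. ∎

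## 3. Proof of Theorem 1.1.

Let $m=\lfloor\alpha N/2\rfloor$ and $Z=\lambda_N(H_{2m})$. By Fubini's theorem,
$$E(ZW^{-1})=a_N^{2m}\int E_\sigma W^{-1}\,d\lambda_N(\sigma).$$
For large $N$, the Cauchy–Schwarz inequality and Proposition 2.2 therefore give
$$\big(E\sqrt Z\big)^2\le E(ZW^{-1})\,EW\le a_N^{2m}\exp\Big(-\frac{m^2}{64N}\Big).$$
Since $H_{\alpha N}\subset H_{2m}$ and $a_N\to1/2$, it follows that
$$E\sqrt{\lambda_N(H_{\alpha N})}\le2^{-\alpha N/2}\exp\Big(-\frac{\alpha^2N}{512}+o(N)\Big).\tag{3.1}$$
By Markov's inequality, the probability in Theorem 1.1 is at most
$$\exp\Big(-\Big(\frac1{512}-\frac1{1600}\Big)\alpha^2N+o(N)\Big),$$
and $\frac1{512}-\frac1{1600}>\frac1{800}$. ∎

**Proof of Corollary 1.2.** We have $P(N,\alpha)\le2^{N/2}E\sqrt{\lambda_N(H_{\alpha N})}$. Apply (3.1) with $\alpha=0.995$, for which
$$\frac{1-\alpha}2\log2-\frac{\alpha^2}{512}<0.00174-0.00193<-10^{-4}.\qquad∎$$

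## 4. Cutting a large set by one half cube.

Set $\eta=\exp(-N/32)$. For a nonempty set $A\subset Q_N$, let $\mu_A$ be the uniform probability on $A$, and let $X_A=\mu_A(H(\xi))$.

**Theorem 4.1.** *If $\lambda_N(A)\ge\eta$ and $\eta\le\varepsilon\le1$, then*
$$P(X_A\le\varepsilon)\le3\varepsilon^{1/9}.$$

We first prove the case of Borell's inequality that we need.

**Lemma 4.2.** *Let $0\le\rho\le1/2$ and $r=1/(1-2\rho^2)$. For $A\subset Q_N$, set*
$$F_A(\xi)=\int_A\prod_{i\le N}(1+\rho\xi_i\sigma_i)\,d\lambda_N(\sigma).$$
*If $A\ne\emptyset$, then $EF_A^{-1}\le\lambda_N(A)^{-r}$.*

**Proof.** Write $h(F)=1/EF^{-1}$ for the harmonic mean of a positive function, and put $h(0)=0$. By Cauchy–Schwarz, $h(F)=\min\{E(F\varphi^2);\ E\varphi=1\}$. Hence $h$ is positively homogeneous and superadditive.

We prove that $h(F_A)\ge\lambda_N(A)^r$ for all $A$, by induction on $N$. The cases $N=0$ and $A=\emptyset$ are trivial. Otherwise, let $A_\pm\subset Q_{N-1}$ be the sections of $A$ at $\sigma_N=\pm1$. Their measures are $(1\pm u)\lambda_N(A)$ for some $|u|\le1$, and
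$$F_A=\frac{1+\rho\xi_N}2F_{A_+}+\frac{1-\rho\xi_N}2F_{A_-}.$$
Put
$$c=\frac{(1+u)^r+(1-u)^r}2,\qquad d=\frac{(1+u)^r-(1-u)^r}2.$$
By superadditivity and the induction hypothesis, the harmonic mean of $F_A$ at fixed $\xi_N$ is at least $\lambda_N(A)^r(c+\rho\xi_Nd)$, which is positive. Averaging the reciprocals over $\xi_N$ gives
$$EF_A^{-1}\le\lambda_N(A)^{-r}\frac c{c^2-\rho^2d^2}.\tag{4.1}$$
Since $1\le r\le2$, the function $x^{r-1}$ is concave and $x^{r-2}$ is convex on $(0,\infty)$. Viewing $c,d$ as functions of $u\in(-1,1)$, we thus have $0\le d'\le r$ and $c''\ge r(r-1)=2\rho^2r^2$. As $c(0)=1$ and $c'(0)=d(0)=0$, we obtain
$$c\ge1+\rho^2r^2u^2\ge1+\rho^2d^2\qquad(|u|\le1).$$
So $c^2-c\ge\rho^2d^2$, and the fraction in (4.1) is at most $1$. ∎

**Proof of Theorem 4.1.** Define $s\ge0$ by $\varepsilon=\exp(-9s^2N/4)$, and note that $s\le1/2$. Consider
$$G_s=\int e^{s\xi\cdot\sigma}\,d\mu_A(\sigma).$$
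With $\rho=\tanh s\le s$, we have $G_s=(\cosh s)^NF_A/\lambda_N(A)$. Moreover $r-1=2\rho^2r\le4s^2$, and $\cosh s\ge1+s^2/2\ge\exp(3s^2/8)$. Lemma 4.2 therefore yields
$$EG_s^{-1}\le(\cosh s)^{-N}\lambda_N(A)^{1-r}\le\exp\Big(-\frac{3s^2N}8+\frac{s^2N}8\Big)=\varepsilon^{1/9}.\tag{4.2}$$
Also, by (1.3),
$$EG_{2s}\le\exp(2s^2N)=\varepsilon^{-8/9}.\tag{4.3}$$
Outside $H(\xi)$ the integrand of $G_s$ is at most $1$. Using Cauchy–Schwarz on $H(\xi)$, we get
$$G_s\le1+\sqrt{X_AG_{2s}}.$$
Thus $X_A\le\varepsilon$ forces $G_s\le2$ or $G_{2s}\ge1/\varepsilon$. By Markov's inequality, (4.2) and (4.3), these events have probabilities at most $2\varepsilon^{1/9}$ and $\varepsilon^{1/9}$. ∎

**Corollary 4.3.** *If $\lambda_N(A)\ge\eta$, then $E\big[\max(X_A,\eta)^{-1/18}\big]\le4$.*

**Proof.** Let $Y=\max(X_A,\eta)^{-1/18}$ and $x\ge1$. The event $Y>x$ is empty if $x^{-18}\le\eta$. Otherwise it has probability at most $3x^{-2}$, by Theorem 4.1. Hence $EY\le1+\int_1^\infty3x^{-2}dx=4$. ∎

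## 5. Proof of Theorem 1.3.

Let
$$V_M=\max(\lambda_N(H_M),\eta)^{-1/18},$$
so that $V_0=1$. If $\lambda_N(H_M)<\eta$, then $V_{M+1}=V_M$. Otherwise, with $X=\mu_{H_M}(H(\xi^{M+1}))$, we have
$$\max(\lambda_N(H_{M+1}),\eta)\ge\lambda_N(H_M)\max(X,\eta),$$
and Corollary 4.3 applies to $A=H_M$. In both cases,
$$E(V_{M+1}\mid\xi^1,\dots,\xi^M)\le4V_M.$$
Consequently $EV_M\le4^M$ for all $M$.

Now take $M=\lfloor\alpha N\rfloor$. For $\alpha\le1/1200$ we have $54\alpha\log2<1/32$, that is, $2^{-54\alpha N}>\eta$. Therefore
$$P\big(\lambda_N(H_{\alpha N})\le2^{-54\alpha N}\big)\le P\big(V_M\ge8^{\alpha N}\big)\le4^{\alpha N}8^{-\alpha N}=2^{-\alpha N}.\qquad∎$$
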